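# Practical Sharpness-Aware Minimization Converges Linearly, at an Optimal Cost Quadratic in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) descends along the gradient evaluated at $y_t=x_t+\rho\nabla f(x_t)/\|\nabla f(x_t)\|$. For a $\beta$-smooth, $\mu$-strongly convex function with $\kappa=\beta/\mu$, Si and Yun proved that the worst-case error with fixed $\rho$ and the best constant step size lies between $\Omega(\kappa^3\mu\rho^2/T^2)$ and $\tilde{\mathcal O}(\kappa^6\mu\rho^2/T^2)$. We show that the correct order is $\kappa^4\mu\rho^2/T^2$ and that the last iterate attains it. We also determine the dependence on the initial gap, and the leading constant as $\kappa\to\infty$. We then show that the sublinear rate comes only from the constant step size. With the same fixed $\rho$, an explicit schedule converges to the exact minimizer at rate $\exp(-\Theta(T/\kappa^2))$. This exponent is optimal for the last iterate among all predetermined nonnegative schedules, including nonmonotone ones with arbitrarily long steps.

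## 1 Introduction

SAM [1] is a training method designed to favor flat minima. In practice, its ascent step is normalized and its perturbation size $\rho$ is held fixed. The perturbation therefore does not vanish near a minimizer, and the standard analysis of gradient descent (GD) does not apply.

Si and Yun [2] studied this version of SAM. Their main convergence result is a $\tilde\Theta(1/T^2)$ rate for the best iterate on smooth strongly convex functions [2, Theorems 3.1 and 3.2]. Their upper and lower bounds differ by a factor $\kappa^3$, and they leave the dependence on $\beta$ and $\mu$ open. Both bounds also assume a constant step size, although SAM is usually run with a schedule. This paper determines the optimal rate in both settings.

**Table 1.** Function value gap of deterministic SAM with fixed $\rho$. The initial gap is at most $\Delta$, and $\Lambda=\log(1+\sqrt{2\Delta/(\mu\rho^2)})$. The theorems give the ranges of $T$ and $\kappa$.

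| Step sizes | Iterate | Upper/lower bound | Reference |
|---|---|---|---|
| Constant | Best | $\tilde{\mathcal O}(\Delta e^{-T/(2\kappa)}+\kappa^6\mu\rho^2/T^2)$ | [2] |
| Constant | Best | $\Omega(\kappa^3\mu\rho^2/T^2)$ | [2] |
| Constant | Last | $\mathcal O(\Delta e^{-T/(2\kappa)}+\kappa^4\mu\rho^2\Lambda^2/T^2)$ | Theorem 3.1 |
| Constant | Best | $\Omega(\kappa^4\mu\rho^2\Lambda^2/T^2)$ | Theorem 3.2 |
| Explicit schedule | Last | $\Delta\exp(-\Omega(T/\kappa^2))$ | Theorem 4.1 |
| Optimal schedule | Last | $\min\{\Delta,\mu\rho^2\}\exp(-\Theta(T/\kappa^2))$ | Corollary 4.3 |

### 1.1 Summary of Contributions

- For constant step sizes, we improve the upper bound of [2] by $\kappa^2$ and the lower bound by $\kappa$, so that they match. The upper bound holds at the last iterate and has no $\log T$ factor. We also find the sharp constant in the iteration complexity for large $\kappa$.
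- We give a schedule, independent of $T$, under which SAM with any fixed $\rho$ converges linearly to the minimizer.
- We prove that no predetermined nonnegative schedule improves the order $T/\kappa^2$ of the exponent at the last iterate.

### 1.2 Related Works: Convergence of SAM and Step Size Schedules

For fixed $\rho$, Dai et al. [3] and Oikonomou and Loizou [4] prove linear convergence to a neighborhood of the minimizer. Khanh et al. [5] prove exact convergence, without a rate, when $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Our schedule is summable, so it lies outside their assumptions. Bartlett et al. [6] describe two-cycles of SAM on quadratics. Exact linear convergence follows from existing analyses when the perturbation shrinks with the gradient, as in unnormalized [7], clipped [8], and curvature-scaled SAM [9]. Here the perturbation always has length $\rho$.

Geometrically decaying steps are classical for sharp functions [10, 11]. Our schedule applies this idea to SAM, whose one-dimensional "virtual loss" has a kink at the minimizer [2].

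For GD, occasional long steps reduce the dependence on $\kappa$ to about $\kappa^{0.786}$ [12], and recent works prove lower bounds for such schedules [13–15]. Our hard instance for schedules shares the basic device of Ma and Chen [13]: selected long steps move the iterate between coordinates, and a Moreau envelope realizes the prescribed gradients. Counting steps above a threshold also appears in [15], and a coordinate chain for SAM appears in the generalization bounds of [16]. To obtain $\kappa^2$, we must control the gradients at both $x_t$ and $y_t$ for an arbitrary schedule.

### 1.3 Notation

An *instance* is a $\beta$-smooth, $\mu$-strongly convex function $f$ on some $\mathbb R^d$, together with a point $x_0$ satisfying $f(x_0)-f^*\le\Delta$. We fix $\rho,\Delta>0$ and write
$$
\kappa=\frac\beta\mu,\qquad r_t=\sqrt{\frac{2(f(x_t)-f^*)}{\mu\rho^2}},\qquad D=\sqrt{\frac{2\Delta}{\mu\rho^2}},\qquad \Lambda=\log(1+D).
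$$
The symbols $\mathcal O,\Omega,\Theta$ hide only absolute constants, and a tilde also hides logarithms.

## 2 Sharpness-Aware Minimization: Preliminaries and Intuitions

### 2.1 SAM with a Step Size Schedule

We study the iteration
$$
y_t=x_t+\rho\frac{\nabla f(x_t)}{\|\nabla f(x_t)\|},\qquad x_{t+1}=x_t-\eta_t\nabla f(y_t),
$$
with $y_t=x_t$ if $\nabla f(x_t)=0$. A *predetermined* schedule may depend on $\beta,\mu,\rho,\Delta,T$, but not otherwise on the instance. The step size in [2] uses the same information. As in [2], lower bounds choose the instance after the step sizes.

### 2.2 Why the Condition Number Is Squared

The following heuristic explains the results and is not used in the proofs. Near the minimizer, SAM moves by about $\eta\beta\rho$ along a sharp direction and $\eta\mu\rho$ along a flat one. Oscillation in the sharp direction thus creates a gradient of size $\eta\beta^2\rho$. At distance $b$ along the flat direction, this masks the useful gradient $\mu b$ unless $\eta\lesssim\mu b/(\beta^2\rho)$. Such a step reduces $b$ by only about $b/\kappa^2$.

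## 3 Convergence Analysis Under Constant Step Sizes

### 3.1 Upper Bound

We begin with a guarantee for the last iterate.

**Theorem 3.1.** *On every instance, SAM with $\eta=\min\{\frac{2\Lambda}{\mu T},\frac1{2\beta}\}$ satisfies*
$$
f(x_T)-f^*\le\max\left\{\Delta\exp\left(-\frac{\mu T}{2\beta}\right),\ \frac{8\beta^4\rho^2\Lambda^2}{\mu^3T^2}\right\}.
$$

The proof is in Appendix A.2. In place of the second term, [2, Theorem 3.1] has $\tilde{\mathcal O}(\beta^6\rho^2/(\mu^5T^2))$. That analysis bounds the norm of $\nabla f(y_t)-\nabla f(x_t)$ and its alignment with $\nabla f(x_t)$ separately. We use cocoercivity, which shows that a large norm forces a large alignment.

### 3.2 Matching Lower Bound

The second term cannot be improved, even for the best iterate.

**Theorem 3.2.** *Let $T\ge\kappa^2+\kappa^{3/2}\Lambda$. For every constant step size $\eta>0$, some instance of dimension at most two satisfies*
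$$
\min_{0\le t\le T}f(x_t)-f^*\ge\frac{\beta^4\rho^2\Lambda^2}{2\cdot10^4\,\mu^3T^2}.
$$

Appendix A.3 gives the proof. It builds a nonquadratic function on which SAM alternates between $(a,b)$ and $(-a,b)$. The gradients at both perturbed points have zero second coordinate, so the error $b$ never decreases. The same example gives the leading constant.

**Theorem 3.3.** *Let $0<\epsilon<\Delta$ and $r=\sqrt{2\epsilon/(\mu\rho^2)}$, and suppose $\zeta:=3(1+r)/\sqrt\kappa\le1/2$. Let $N$ be the least number of iterations for which some constant step size achieves gap at most $\epsilon$ on every instance. For either the best or the last iterate,*
$$
(1-\zeta)^3N_*\le N\le\lceil(1+\zeta)N_*\rceil,\qquad N_*=\frac{\kappa^2}{2r}\log\frac{1+D}{1+r}.
$$

Here $\zeta\to0$ whenever $\kappa\to\infty$ and $\epsilon/(\beta\rho^2)\to0$. The two bounds are proved in Appendices A.2 and A.3.

## 4 Convergence Analysis Under Step Size Schedules

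### 4.1 Linear Convergence

Let $B=1+(\kappa+1)^2/2$, and define
$$
s_0=D,\qquad s_{t+1}=s_t-\frac{s_t(1+s_t)}{B+(2\kappa+1)s_t},\qquad \eta_t=\frac{2s_{t+1}}{\beta(\kappa+1+2s_{t+1})}.\tag{1}
$$

**Theorem 4.1.** *On every instance, SAM with schedule (1) satisfies*
$$
f(x_T)-f^*\le\Delta\exp\left(-\frac{4T}{(\kappa+1)^2+2}\right)\qquad\text{for all }T\ge0.
$$
*Moreover, for $0<r<D$, we have $r_T\le r$ whenever*
$$
T\ge(2\kappa+1)\log\frac{1+D}{1+r}+B\log\frac{1+1/r}{1+1/D}.
$$

See Appendix B.1 for the proof. The number of iterations needed for gap $\epsilon$ now grows as $\log(1/\epsilon)$, whereas every constant step size needs order $1/\sqrt\epsilon$. A large initial gap costs only $\mathcal O(\kappa\Lambda)$ additional iterations.

### 4.2 Lower Bound for Arbitrary Schedules

Since long steps accelerate GD, one might expect them to reduce the factor $\kappa^2$. The next theorem rules this out.

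**Theorem 4.2.** *There are absolute constants $\kappa_0,C$ with the following property. If $\kappa\ge\kappa_0$, then for every $T$ and all $\eta_0,\dots,\eta_{T-1}\ge0$, some instance satisfies*
$$
f(x_T)-f^*\ge\frac1{400}\min\left\{\Delta,\frac{\mu\rho^2}{\kappa^2}\right\}\exp\left(-\frac{CT}{\kappa^2}\right).
$$

We outline the proof, which occupies Appendices B.2–B.4. The sum of the remaining step sizes limits the error that SAM can still correct along a flat direction. If this sum halves in much fewer than $\kappa^2$ iterations, the schedule contains a dense run of relatively long steps. We construct a function on which that run pushes the iterate too far away to return. A separate argument connects this run to a valid initialization, whatever the earlier steps are.

Together, the two theorems give the optimal rate (Appendix B.4).

**Corollary 4.3.** *If $\kappa\ge\kappa_0$ and $T\ge12\kappa^2\log\kappa+6\kappa\Lambda$, then*
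$$
\inf_{\eta_0,\dots,\eta_{T-1}\ge0}\ \sup_{(f,x_0)}\ \big(f(x_T)-f^*\big)=\min\{\Delta,\mu\rho^2\}\exp\big(-\Theta(T/\kappa^2)\big).
$$

## 5 Conclusions

On smooth strongly convex functions, SAM with fixed $\rho$ has optimal error $\Theta(\beta^4\rho^2\Lambda^2/(\mu^3T^2))$ under constant steps, and optimal rate $\exp(-\Theta(T/\kappa^2))$ under predetermined schedules. Theorem 4.2 concerns the last iterate, allows the dimension to grow with $T$ and $\kappa$, and has large unoptimized constants. We have not extended it to the best iterate or to adaptive step sizes.

## Appendix A: Proofs for Constant Step Sizes

Replacing $f$ by $(f(x^*+\rho x)-f^*)/(\mu\rho^2)$ and $\eta_t$ by $\mu\eta_t$ preserves the dynamics. In both appendices we therefore assume
$$
\mu=\rho=1,\qquad\beta=\kappa,\qquad x^*=0,\qquad f^*=0.
$$
Then $r_t^2=2f(x_t)$, and strong convexity gives $\|x_t\|\le r_t\le\|\nabla f(x_t)\|$.

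### A.1 Standard Facts and a Descent Lemma

For $1$-strongly convex, $\kappa$-smooth $f$, [17, Theorem 2.1.12] states that
$$
\|\nabla f(y)-\nabla f(x)\|^2\le(\kappa+1)\langle\nabla f(y)-\nabla f(x),y-x\rangle-\kappa\|y-x\|^2.\tag{2}
$$

Next, let $L>0$, and let $\psi\ge0$ be a maximum of finitely many affine functions with $\psi(0)=0$. By the properties of the Moreau envelope [18],
$$
F_{L,\psi}(x)=\tfrac12\|x\|^2+\min_z\left\{\psi(z)+\tfrac L2\|x-z\|^2\right\}
$$
is $1$-strongly convex and $(1+L)$-smooth, with minimum $0$ at the origin. Moreover,
$$
\nabla F_{L,\psi}(x)=x+p\iff p\in\partial\psi(x-p/L),\tag{3}
$$
and in that case the inner minimum is attained at $z=x-p/L$.

For $s>0$, define
$$
A=\frac{(\kappa+1)^2}{2},\qquad \eta(s)=\frac{2s}{\kappa(\kappa+1+2s)},\qquad\omega(s)=\frac{s}{A+2\kappa s}.
$$
Since $A\le\kappa(\kappa+1)$, we have $\omega(s)\ge\eta(s)/2$.

**Lemma A.1.** *If $\eta_t=\eta(s)$, then $1+r_{t+1}\le\max\{1+s,\ (1-\omega(s))(1+r_t)\}$.*

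*Proof.* We may assume $G=\|\nabla f(x_t)\|>0$. Put $\eta=\eta(s)$, $\alpha=\kappa\eta<1$, and
$$
\lambda=\langle\nabla f(y_t)-\nabla f(x_t),y_t-x_t\rangle\in[1,\kappa].
$$
Smoothness and (2) give $r_{t+1}^2\le r_t^2+\eta E(G,\lambda)$, where
$$
E(G,\lambda)=-2G(G+\lambda)+\alpha\big(G^2+2G\lambda+(\kappa+1)\lambda-\kappa\big).
$$
The coefficient of $\lambda$ in $E$ is $2(1-\alpha)(s-G)$.

**Case 1: $G\ge s$.** The worst value is $\lambda=1$, so
$$
E(G,\lambda)\le-2G(G+1)+\alpha(G+1)^2\le-2\chi G(G+1),
$$
where $\chi=1-\frac\alpha2(1+\frac1s)=\frac{\kappa+s}{\kappa+1+2s}$. Using $4\kappa\le(\kappa+1)^2$,
$$
\frac1{\eta\chi}=2\kappa+\frac{\kappa((\kappa+1)^2+4s)}{2s(\kappa+s)}\le2\kappa+\frac As=\frac1{\omega(s)}.
$$
Since $G\ge r_t>0$, we get $r_{t+1}^2\le r_t^2-2\omega(s)r_t(1+r_t)$. Concavity of the square root gives $r_{t+1}\le r_t-\omega(s)(1+r_t)$.

**Case 2: $G<s$.** We have $r_{t+1}^2\le G^2+\eta E(G,\lambda)$. For fixed $\lambda$, the right side is a quadratic in $G$ with leading coefficient $1-2\eta+\kappa\eta^2\ge0$. At $G=s$ it is at most $s^2$, by the bound on $E$ in Case 1. At $G=0$ it is at most $\kappa\alpha^2\le4\kappa s^2/(\kappa+1)^2\le s^2$. Convexity gives $r_{t+1}\le s$. ∎

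### A.2 Convergence Proof (Theorem 3.1 and the Upper Bound of Theorem 3.3)

For the constant step $\eta(s)$, iterating Lemma A.1 gives
$$
1+r_T\le\max\{1+s,\ e^{-\omega(s)T}(1+D)\}.\tag{4}
$$

The step of Theorem 3.1 equals $\eta(s)$ for
$$
s=\frac{\eta\kappa(\kappa+1)}{2(1-\eta\kappa)}\le2\eta\kappa^2\le\frac{4\kappa^2\Lambda}{T}.
$$
Recall that $\omega(s)\ge\eta/2$. The second entry in (4) is thus at most $1$ if $\eta=2\Lambda/T$, and at most $1+De^{-T/(4\kappa)}$ if $\eta=1/(2\kappa)$. Theorem 3.1 follows from $f(x_T)=r_T^2/2$.

For Theorem 3.3, take $s=r$ in (4) and use
$$
\frac1{\omega(r)}=\frac{(\kappa+1)^2+4\kappa r}{2r}\le\frac{\kappa^2}{2r}\left(1+\frac{4(1+r)}\kappa\right)\le(1+\zeta)\frac{\kappa^2}{2r}.\qquad∎
$$

### A.3 Lower Bound Proof (Theorem 3.2 and the Lower Bound of Theorem 3.3)

Fix $0<r<D$. Suppose that the constant step $\eta$ guarantees $\min_{t\le T}r_t\le r$ on all instances of dimension at most two. Put $\alpha=\kappa\eta$. We derive three necessary conditions. Steps 1 and 3 adapt the quadratic examples of [2].

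**Step 1: a sharp quadratic.** We claim that
$$
\alpha<2\quad\text{and}\quad\frac{\sqrt\kappa\,\alpha}{2-\alpha}\le r.\tag{5}
$$
On $f(x)=\kappa x^2/2$, a nonzero iterate satisfies $|x_{t+1}|=\big|\alpha-(1-\alpha)|x_t|\big|$. If $\alpha\ge2$, then $|x_t|$ never decreases. If $\alpha<2$, the map $m\mapsto\alpha-(1-\alpha)m$ is a contraction with fixed point $m_*=\alpha/(2-\alpha)$. It preserves $[x_0,2m_*-x_0]$ whenever $0<x_0\le m_*$. So if (5) fails, we can choose $x_0$ with $r<r_0\le D$ and $r_t\ge r_0$ for all $t$, a contradiction.

**Step 2: a two-cycle in the plane.** We claim that if $\zeta=3(1+r)/\sqrt\kappa\le1/2$, then
$$
\eta\le\frac{2r}{\kappa^2(1-\zeta)^2}.\tag{6}
$$
Set $L=\kappa-1$ and $G=\alpha(\kappa-L\zeta)/(2-\alpha)\ge\eta\kappa^2(1-\zeta)/2$. Suppose (6) fails, so that $r/G<1-\zeta$. For a unit vector $u$ with $u_1>0$ and $0\le u_2\le r/G$, define
$$
a=Gu_1/\kappa,\qquad b=Gu_2,\qquad m=b+u_2\le1+r,\qquad Q=L\big(a+(1-\zeta)u_1\big).
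$$
Let $f=F_{L,\psi}$, where
$$
\psi(z)=\max\{La|z_1|,\ Q|z_1|-mz_2\}.
$$

At $x=(a,b)$, apply (3) with $p=(La,0)\in\partial\psi(0,b)$. This gives $\nabla f(x)=Gu$ and $2f(x)=\kappa a^2+b^2$. The perturbed point is therefore $y=(a+u_1,m)$.

For $p'=(Q,-m)$, we have $y-p'/L=(\zeta u_1,m\kappa/L)$. The second term of $\psi$ is active there exactly when
$$
\frac{L^2}{\kappa}(1-\zeta)\zeta u_1^2\ge m^2.
$$
Since $u_1^2\ge\zeta$ and $L\ge\kappa/2$, the left side is at least $\kappa\zeta^2/8\ge(1+r)^2$. So the condition holds, and (3) gives
$$
\nabla f(y)=y+p'=\big(u_1(G+\kappa-L\zeta),0\big)=(2a/\eta,0).
$$
Thus SAM maps $(a,b)$ to $(-a,b)$. As $f$ is even in its first coordinate, SAM alternates between these points forever.

On this cycle, $r_t^2=G^2(u_1^2/\kappa+u_2^2)$. This exceeds $r^2$ at $u_2=r/G$, and by (5) it is at most $r^2$ at $u_2=0$. Some $u_2$ therefore gives a value in $(r^2,D^2]$. This contradiction proves (6).

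**Step 3: a flat quadratic.** Suppose $\eta<1$, and run SAM on $x^2/2$ from $x_0=D$. Up to and including the first time that $x_t\le r$, we have $1+x_t=(1-\eta)^t(1+D)$. Hence
$$
T\ge\frac{1-\eta}{\eta}\log\frac{1+D}{1+r}.\tag{7}
$$

**Conclusion.** In Theorem 3.3, (6) gives $\eta\le8r/\kappa^2\le\zeta$. Then (6) and (7) give $T\ge(1-\zeta)^3N_*$.

For Theorem 3.2, take $r=\kappa^2\Lambda/(100T)\le\min\{\Lambda,\sqrt\kappa\}/100$, which is less than $D$. If $\kappa\ge64$, then $\zeta<1/2$ and (6) applies. If $\kappa<64$, use (5). In both cases,
$$
\eta\le16r/\kappa^2=0.16\,\Lambda/T\le0.16.
$$
The logarithm in (7) is at least $0.99\Lambda$, so (7) gives $T>5T$. Thus the assumed guarantee fails, and some instance has $\min_{t\le T}f(x_t)>r^2/2$. ∎

## Appendix B: Proofs for Step Size Schedules

### B.1 Convergence Proof (Theorem 4.1)

We have $B=A+1$ and $2\kappa+1\le B\le3\kappa^2$. Hence $d_t=s_t-s_{t+1}$ satisfies $s_t/B\le d_t<s_t$. Rearranging (1) gives $d_t(A+2\kappa s_t)=s_{t+1}(1+s_t)$, so
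$$
d_t\le\omega(s_{t+1})(1+s_t).
$$
Since $\eta_t=\eta(s_{t+1})$, Lemma A.1 and induction give $r_t\le s_t\le De^{-t/B}$. This is the first claim.

For the second, let
$$
\Phi(s)=B\log\frac{s}{1+s}+(2\kappa+1)\log(1+s).
$$
This function is increasing and concave, and $\Phi'(s_t)=1/d_t$. Therefore $\Phi(s_{t+1})\le\Phi(s_t)-1$, and
$$
\Phi(s_T)\le\Phi(D)-T.\tag{8}
$$
The condition in the theorem is $T\ge\Phi(D)-\Phi(r)$, which gives $s_T\le r$. ∎

### B.2 Important Lemmas for the Lower Bound

Deleting zero steps does not change the final iterate, so assume that all $\eta_t>0$. Let $\kappa$ exceed a sufficiently large absolute constant, and set $L=\kappa/2$. Fix $r>0$ and assume:

**(H)** Every instance satisfies $\|x_T-x^*\|\le r$.

We will contradict (H) for a suitable $r$. Define
$$
R_t=r+\sum_{s=t}^{T-1}\eta_s.
$$

**Lemma B.1.** *Suppose $R_t\le1/10$ and $b_t\ge10R_t$. If $b_{s+1}\ge(1-2\eta_s)b_s-3\eta_s$ whenever $t\le s<T$ and $b_s>0$, then $b_T>r$.*

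*Proof.* If $b_s\ge10R_s$, then $b_{s+1}\ge10R_s-20R_s\eta_s-3\eta_s\ge10R_{s+1}$. By induction, $b_T\ge10r$. ∎

Let $\mathcal G$ consist of the functions, in any finite dimension, that are $1$-strongly convex, $\kappa'$-smooth for some $\kappa'<\kappa$, and equal to a quadratic form near their minimizer $0$.

A *launch* at time $\tau<T$ on $f\in\mathcal G$ sets $x_\tau=0$, takes $y_\tau$ to be an arbitrary unit vector, and sets $x_{\tau+1}=-\eta_\tau\nabla f(y_\tau)$. It then follows SAM. The launch *escapes* if $\|x_T\|>r$. We call $\tau$ *safe* if no launch at time $\tau$ on any function in $\mathcal G$ escapes.

A launch is not itself a SAM run, because its first ascent direction is free. The next lemma connects launches to (H).

**Lemma B.2.** *Time $0$ is safe. If $\tau$ is safe and some launch at $\tau$ first returns to the origin at time $\tau'<T$, then $\tau'$ is safe.*

*Proof.* The SAM update is locally Lipschitz away from the minimizer. An escaping launch never returns to $0$, since it would stay there. Its final iterate therefore depends continuously on its first nonzero iterate.

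Suppose a launch at time $0$ escapes, with function $f$ and direction $v$. Put $H=\nabla^2f(0)$. For small $\xi>0$, the SAM run from $x_0=\xi H^{-1}v$ has $y_0=x_0+v$, and it converges to the launch as $\xi\to0$. This contradicts (H).

For the second claim, let the returning launch use $(f_1,v_1)$. Let $G_t>0$ be its gradient norms at the iterates $\tau<t<\tau'$. Suppose that a launch $(f,v)$ at time $\tau'$ escapes. Put $H=\nabla^2f(0)$ and
$$
M=-\eta_\tau H\prod_{\tau<t<\tau'}\left(I-\eta_tH-\frac{\eta_t}{G_t}H^2\right).
$$
Adding $\frac s2\|\cdot\|^2$ to $f$, for small $s>0$, keeps $f$ in $\mathcal G$ and keeps the launch escaping. It makes $M$ invertible for all but finitely many $s$. We may thus assume that $M$ is invertible, and set $w=(HM)^{-1}v$.

Now launch $f_1(x)+f(z)\in\mathcal G$ at time $\tau$, in the direction of $(v_1,\xi w)$. As $\xi\to0$, induction over $t\le\tau'$ gives the following, with error constants depending on the fixed data:

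- $x_t$ is within $O(\xi^2)$ of the returning launch, and $z_t=O(\xi)$.
- For $\tau<t<\tau'$, the full gradient norm is $G_t+O(\xi^2)$. Since $f$ is quadratic near $0$, it follows that $z_{t+1}=(I-\eta_tH-\eta_tH^2/G_t)z_t+O(\xi^2)$.

Also $z_{\tau+1}=-\xi\eta_\tau Hw+O(\xi^2)$. So the iterate at time $\tau'$ is $(0,\xi Mw)+O(\xi^2)$, and its gradient is $(0,\xi v)+O(\xi^2)$. The iterate tends to $0$ and its perturbed point tends to $(0,v)$. All later iterates therefore tend to those of the escaping launch, embedded in the $z$ coordinates. This contradicts the safety of $\tau$. ∎

We now use one-dimensional launches to bound the step sizes and to produce safe times.

**Lemma B.3.** *Let $t<T$ and $R_{t+1}\le1/\kappa$.*

*(a) We have $\eta_t\le20R_{t+1}/L$.*

*(b) Let $t<t'<T$ and $m=\sum_{t<s<t'}\eta_s$. If $40R_{t+1}/L^2\le m\le L\eta_t/8$, then $t'$ is safe.*

*Proof.* For $\nu\in[1,2]$ and $\lambda_+,\lambda_-\in[2,L]$, define $f$ on $\mathbb R$ by $f(0)=0$ and
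$$
f'(y)=\nu y\quad(|y|\le\tfrac12),\qquad f'(y)=\nu y\pm(\lambda_\pm-\nu)\quad(\pm y\ge1),
$$
interpolating $f'$ linearly on the two gaps. The slopes of $f'$ lie in $[1,\kappa-1]$, so $f\in\mathcal G$. The SAM update is
$$
x_{s+1}=(1-\nu\eta_s)x_s\mp\eta_s\lambda_\pm\qquad\text{if }\pm x_s>0.
$$

Let $\tau$ be the last safe time not exceeding $t$. Launch at $\tau$ with $y_\tau=1$, and count this first step as having sign $+$. By Lemma B.2, no choice of parameters makes any of $x_{\tau+1},\dots,x_t$ zero. The parameter box is connected, so by induction the signs of these iterates do not depend on the parameters. Hence
$$
x_{t+1}=\lambda_-N_--\lambda_+N_+,\tag{9}
$$
where $N_\pm$ is the sum of $\eta_s\prod_{s<j\le t}(1-\nu\eta_j)$ over the steps $s\in[\tau,t]$ of sign $\pm$. These two numbers depend only on $\nu$. Since $\tau$ is safe, Lemma B.1 gives
$$
\pm x_{t+1}<10R_{t+1}\qquad\text{whenever }\lambda_\pm\le3.\tag{10}
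$$

We first show that $\eta_s<1/2$ for all $s\in[\tau,t]$. Comparing $(\lambda_+,\lambda_-)=(2,2),(3,2),(2,3)$ in (9) and (10) gives $|N_\pm|<20R_{t+1}$. Put $\Pi(\nu)=\prod_{s=\tau}^t(1-\nu\eta_s)$. By telescoping,
$$
|1-\Pi(\nu)|=\nu|N_++N_-|\le80/\kappa.
$$
For large $\kappa$, it follows that $\Pi>0$ and $|\log\Pi|\le1/100$ on $[1,2]$. If some $\eta_s\ge1/2$, then
$$
(\log\Pi)''=-\sum_{j=\tau}^t(1/\eta_j-\nu)^{-2}\le-1/4.
$$
This gives $2\log\Pi(3/2)-\log\Pi(1)-\log\Pi(2)\ge1/16>4/100$, a contradiction.

Now fix $\nu=1$. All weights in $N_\pm$ are positive, and the last one is $\eta_t$. The rest of the argument is symmetric in the two signs, so assume $N_-\ge N_+$. Taking $(\lambda_+,\lambda_-)=(2,L)$ in (10) gives $(L-2)N_-<10R_{t+1}$. Hence
$$
\eta_t\le N_-\le20R_{t+1}/L,
$$
which proves (a).

For (b), put $m'=\prod_{t<s<t'}(1-\eta_s)^{-1}-1$. Since $m\le R_{t+1}\le1/2$, we have $m\le m'\le2m$. The hypotheses give
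$$
\frac2L\le\frac{N_++m'}{N_-}\le1+\frac L4\le\frac L2.
$$
Choose $\lambda_\pm\in[2,L]$ with $\lambda_-/\lambda_+$ equal to this ratio. Then $x_{t+1}=\lambda_+m'$. While $x_s>0$, each step multiplies $x_s+\lambda_+$ by $1-\eta_s$. The launch therefore first returns to $0$ exactly at time $t'$, and Lemma B.2 applies. ∎

### B.3 An Escaping Launch from a Dense Run of Long Steps

**Lemma B.4.** *There is an absolute constant $\delta\in(0,1/2]$ with the following property. Let $0<c\le1$ and $\theta>0$ satisfy $\delta^2c^3L\ge2$ and $L^2\theta\le10$. Put $K=\lceil\delta^2c^3L\rceil-1$. Suppose that times $t_0<\dots<t_K<T$ satisfy*
$$
\eta_{t_k}\ge\theta,\qquad\sum_{s=t_0}^{t_k}\eta_s\le\frac{(k+1)\theta}{8c}\qquad(0\le k\le K).\tag{11}
$$
*If $\delta^4c^5L^2\theta\ge40R_{t_K+1}$, then $t_0$ is not safe.*

*Proof.* We prescribe a trajectory and then construct a function that realizes it. All constants in $\mathcal O(\cdot)$ are absolute and independent of $\delta$, which we take sufficiently small.

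**Step 1: blocks and amplitudes.** Let $\mathcal B_0=\{t_0\}$ and $\mathcal B_k=\{t_{k-1}+1,\dots,t_k\}$. Put $w_k=\sum_{t\in\mathcal B_k}\eta_t\ge\theta$ and
$$
q=\delta c,\qquad W=Lq^2\theta/4,\qquad\Gamma=LW.
$$
The hypotheses imply
$$
\sum_kw_k\le W,\qquad\Gamma\le3\delta^2,\qquad Lq\ge2/\delta,\qquad1/L\le\delta^2.
$$

We lower the amplitude on long blocks and let it recover on short ones. Define
$$
z_k=4cw_k/\theta,\qquad q_0=q,\qquad q_k=\min\{q,\ q_{k-1}\exp(1-z_k)\},\qquad\ell_k=Lq_k\theta.
$$
Since $z\exp(1-z)\le1$, for $k\ge1$ we have
$$
q_k\le3q_{k-1},\qquad c\ell_k\le cLq_kw_k\le\ell_{k-1}/4.\tag{12}
$$

For every $k$, at least half of $q_0,\dots,q_k$ equal $q$. Indeed, $\log(q_j/q_{j-1})$ is nonnegative when $q_j=q$ and equals $1-z_j$ otherwise. These increments sum to $\log(q_k/q)\le0$. So by (11), the number of $j\le k$ with $q_j<q$ is at most $\sum_{j\le k}z_j\le(k+1)/2$.

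**Step 2: the trajectory.** Take an orthonormal basis $e_*,e_0,\dots,e_K$ of $\mathbb R^{K+2}$. Write $b(x)=\langle e_*,x\rangle$ and $x^{(j)}=\langle e_j,x\rangle$. With $e_{-1}=0$, define
$$
a_k=e_{k-1}-ce_k,\qquad p_k=\Gamma\left(e_*+\frac{4q_k}{c}a_k\right),\qquad h_k=2\Gamma e_*-Lq_k(e_k+q_ke_*).
$$
Starting from $x_{t_0}=0$, set, for $t\in\mathcal B_k$,
$$
G_t=\|x_t+p_k\|,\qquad y_t=x_t+\frac{x_t+p_k}{G_t},\qquad x_{t+1}=x_t-\eta_t(y_t+h_k).\tag{13}
$$
As long as $\|x_t\|\le2q\Gamma$, we have
$$
G_t=\Gamma(1+\mathcal O(\delta)),\qquad\|y_t-e_*\|=\mathcal O(\delta),\qquad\|y_t+h_k\|\le2Lq.
$$
Since $2LqW=2q\Gamma$, induction shows that all these bounds hold throughout the run.

Put $\sigma_t=1-\eta_t(1+1/G_t)$ and $\gamma_t=4\Gamma/G_t=4+\mathcal O(\delta)$. Then $\sum_t(1-\sigma_t)\le2W/\Gamma=2/L$. So every product of the $\sigma_t$ over distinct times lies in $[1-2/L,1]$. For $t\in\mathcal B_k$,
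$$
x_{t+1}^{(j)}=\sigma_tx_t^{(j)}+\begin{cases}\eta_tq_k(L+\gamma_t),&j=k,\\-\eta_tq_k\gamma_t/c,&j=k-1,\\0,&\text{otherwise.}\end{cases}\tag{14}
$$
Unrolling (14) and using $q_{j+1}\le3q_j$ gives
$$
x_t^{(j)}=Lq_j\sum_{s\in\mathcal B_j,\ s<t}\eta_s+\mathcal O(q_jW/c),\qquad\text{where }q_jW/c=\delta^2c\ell_j/4.\tag{15}
$$

For $t\in\mathcal B_k$, let $\hat x_t=x_t-p_k/L$. This shift changes $b$ by $-W$, coordinate $k$ by $4q_kW$, and coordinate $k-1$ by $-4q_kW/c$. Hence (15) also holds for $\hat x_t$. Moreover,
$$
x_t^{(j)}\ge0\quad\text{and}\quad\hat x_t^{(j)}\ge0\qquad\text{for all }j.\tag{16}
$$
For $j<k$ this follows from (15), and for $j=k$ from (14). For $j>k$ both coordinates are zero.

**Step 3: outward drift.** By (13), for $t\in\mathcal B_k$,
$$
b(x_{t+1})\ge b(x_t)+\eta_t(Lq_k^2-2).
$$
For $t\in\mathcal B_k$ with $k\ge1$, Step 1 and (11) therefore give
$$
b(x_t)\ge\frac k2Lq^2\theta-\frac{(k+1)\theta}{4c}\ge kW,\tag{17}
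$$
where we used $Lq^2c\ge2$. The same bound holds at $t=t_K+1$ with $k=K+1$. Thus
$$
b(x_{t_K+1})\ge\delta^4c^5L^2\theta/4\ge10R_{t_K+1}.\tag{18}
$$

**Step 4: separating the blocks.** For $k\ge1$, define $d_k=\langle a_k,x_{t_k}\rangle-c\ell_k/2$. We claim that $d_k>0$ and
$$
\langle a_k,\hat x_t\rangle\ge d_k\ \text{ on }\mathcal B_k,\qquad\langle a_k,\hat x_t\rangle\le d_k\ \text{ on every other block.}\tag{19}
$$
For $t\in\mathcal B_k$, (12) and (15) give $\langle a_k,x_t\rangle\ge Lq_{k-1}w_{k-1}-\frac38\ell_{k-1}>0$. Hence
$$
d_k\ge Lq_{k-1}w_{k-1}-\ell_{k-1}/2\ge\ell_{k-1}/2\ge2c\ell_k.\tag{20}
$$

*Before $\mathcal B_k$.* On blocks earlier than $\mathcal B_{k-1}$, we have $\langle a_k,\hat x_t\rangle=0$. On $\mathcal B_{k-1}$, the final step of size at least $\theta$ has not yet been taken. So (15) and (20) give
$$
\langle a_k,\hat x_t\rangle=\hat x_t^{(k-1)}\le Lq_{k-1}w_{k-1}-(1-\mathcal O(\delta))\ell_{k-1}\le d_k.
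$$

*During $\mathcal B_k$.* The value $\langle a_k,x_t\rangle$ is positive, so by (14) each step lowers it by at least $cLq_k\eta_t$. It is therefore at least $d_k+c\ell_k/2$ on $\mathcal B_k$, and at most $d_k-c\ell_k/2$ at time $t_k+1$.

*After $\mathcal B_k$.* The value is multiplied by factors $\sigma_t\in(0,1)$. It receives additive increments only on $\mathcal B_{k+1}$, and they total $\mathcal O(q_kW)$. Since $d_k-c\ell_k/2>0$, the value stays below $d_k-c\ell_k/2+\mathcal O(\delta c\ell_k)$.

In the last two cases, replacing $x_t$ by $\hat x_t$ changes the value by $\mathcal O(q_kW/c)=\mathcal O(\delta c\ell_k)$. This proves (19).

**Step 5: the function.** Define affine functions
$$
\begin{aligned}
U_k(z)&=\Gamma b(z)+\frac{4\Gamma q_k}{c}\big(\langle a_k,z\rangle-d_k\big),&&1\le k\le K,\\
V_k(z)&=\Gamma\big(2b(z)-\tfrac12\big)-Lq_k\big(z^{(k)}+q_kb(z)\big),&&0\le k\le K.
\end{aligned}
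$$
Their gradients are $p_k$ and $h_k$. Let $\psi$ be the maximum of $0$ and all these functions, and let $f=F_{L,\psi}$. Every $U_k$ and $V_k$ is negative at $0$. So $f=\frac12\|\cdot\|^2$ near $0$, and $f\in\mathcal G$.

Let $t\in\mathcal B_k$ with $k\ge1$. By (17) and Step 2, $0\le b(\hat x_t)\le1/4$. Together with (16), this makes every $V_j(\hat x_t)$ nonpositive. By (19),
$$
U_k(\hat x_t)\ge\Gamma b(\hat x_t)\ge\max\{0,U_j(\hat x_t)\}\qquad(j\ne k).
$$
Thus $U_k$ is active at $\hat x_t$, and (3) gives $\nabla f(x_t)=x_t+p_k$.

Next let $t\in\mathcal B_k$ with $k\ge0$, and put $\hat y_t=y_t-h_k/L$. Then $\|\hat y_t-e_*\|=\mathcal O(\delta)$. By (13) and (16), $\hat y_t^{(j)}\ge0$ for $j\ne k$. By (14), $x_t^{(k)}\le q_k(L+5)W$, so
$$
\hat y_t^{(k)}=(1+1/G_t)x_t^{(k)}-\gamma_tq_k+q_k\le(-2+\mathcal O(\delta))q_k.
$$
Hence $\hat y_t^{(k)}+q_kb(\hat y_t)<0$, and
$$
V_k(\hat y_t)\ge\Gamma\big(2b(\hat y_t)-\tfrac12\big)\ge V_j(\hat y_t)\qquad(j\ne k).
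$$
The middle expression is at least $(\frac32-\mathcal O(\delta))\Gamma$, whereas $U_j(\hat y_t)\le\|p_j\|\|\hat y_t\|\le(1+\mathcal O(\delta))\Gamma$. Thus $V_k$ is active at $\hat y_t$, and (3) gives $\nabla f(y_t)=y_t+h_k$.

It follows that (13) is the launch on $f$ at time $t_0$ in the direction $p_0/\|p_0\|$.

**Step 6: escape.** By (3), $\nabla f(y)-y$ always lies in the convex hull of $0$, the $p_k$, and the $h_k$. Its $e_*$ component is thus at most $2\Gamma\le1$. Every later step therefore satisfies
$$
b(x_{s+1})\ge(1-\eta_s)b(x_s)-2\eta_s.
$$
The hypotheses give $R_{t_K+1}\le\delta^4/4\le1/10$. By (18) and Lemma B.1, the launch escapes. ∎

### B.4 Lower Bound Proof (Theorem 4.2 and Corollary 4.3)

Continue to assume (H), and put $\bar R=\min\{D/10,1/\kappa\}$. We must have $R_0>\bar R$. Otherwise Lemma B.1, applied to $x^2/2$ with $x_0=D$, would contradict (H).

**Lemma B.5.** *There is an absolute constant $c_0>0$ such that, for every $R\in[2r,\bar R]$, the set*
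$$
I=\{0\le t<T:\ R/2<R_{t+1}\le R\}
$$
*has at least $c_0\kappa^2$ elements.*

*Proof.* The sequence $R_t$ decreases from above $R$ to $r\le R/2$. By Lemma B.3(a), every decrement that ends at or below $R$ has size at most $20R/L\le R/4$. Hence $I$ is a nonempty interval, and
$$
R/4\le\sum_{t\in I}\eta_t\le R.
$$

Let $n(\theta)$ count the steps in $I$ of size at least $\theta$. Fix $\theta>0$ with $n=n(\theta)\ge1$, and set $c=n\theta/(32R)\le1$. We claim that
$$
\delta^4c^5L^2\theta<40R.\tag{21}
$$

Suppose not. Since $\theta\le20R/L$ and $R\le1/(2L)$, we obtain
$$
\delta^2c^3L\ge\delta^4c^5L\ge2,\qquad L^2\theta\le10,\qquad\theta\ge40R/L^2,\qquad n\ge\tfrac85cL.
$$
With $K$ as in Lemma B.4, it follows that $K+3\le\frac52\delta^2c^3L\le n/2$.

We select a dense run by the classical rising-sun argument. Let $\tau_1<\dots<\tau_n$ be the counted times, and put $m_i=\sum_{\tau_1<s\le\tau_i}\eta_s\le R$. Choose $i$ to maximize $m_i-2Ri/n$. Comparison with index $1$ gives $i\le n/2+1$. Comparison with later indices gives
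$$
m_{i+j}-m_i\le2Rj/n.
$$
The times $t_k=\tau_{i+2+k}$, for $0\le k\le K$, are therefore well defined. They satisfy (11), because
$$
\sum_{s=t_0}^{t_k}\eta_s\le\frac{2R(k+2)}n\le\frac{(k+1)\theta}{8c}.
$$
Since $R_{t_K+1}\le R$, Lemma B.4 shows that $t_0$ is not safe.

On the other hand, $m=\sum_{\tau_i<s<t_0}\eta_s$ includes the step at time $\tau_{i+1}$. Using $cL\ge1$,
$$
\frac{40R}{L^2}\le\theta\le m\le\frac{4R}{n}=\frac{\theta}{8c}\le\frac{L\eta_{\tau_i}}8.
$$
Lemma B.3(b), with $t=\tau_i$, shows that $t_0$ is safe. This contradiction proves (21).

Put $\theta_*=40R/(\delta^4L^2)$. By (21), $n(\theta)\le32R\,\theta_*^{1/5}\theta^{-6/5}$ for all $\theta>0$. With $\theta_0=1280^5\theta_*$,
$$
\frac R4\le\int_0^\infty n(\theta)\,d\theta\le|I|\theta_0+160R\left(\frac{\theta_*}{\theta_0}\right)^{1/5}=|I|\theta_0+\frac R8.
$$
Thus $|I|\ge R/(8\theta_0)$, which is an absolute constant times $\kappa^2$. ∎

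*Proof of Theorem 4.2.* Let $J=\lfloor T/(c_0\kappa^2)\rfloor+1$ and $r=2^{-J}\bar R$. If (H) held, Lemma B.5 with $R=2^{-j}\bar R$, for $0\le j<J$, would give disjoint sets containing at least $Jc_0\kappa^2>T$ steps in total. So (H) fails, and some instance has
$$
f(x_T)>\frac{r^2}2\ge\frac18\min\left\{\frac{D^2}{100},\frac1{\kappa^2}\right\}4^{-T/(c_0\kappa^2)}.
$$
Multiplying by $\mu\rho^2$ restores the original units and gives the theorem with $C=(\log4)/c_0$. ∎

*Proof of Corollary 4.3.* In the stated range, $T-(2\kappa+1)\Lambda\ge T/2$. Hence (8) and $B\le3\kappa^2$ give
$$
\frac{s_T}{1+s_T}\le\min\{D,1\}e^{-T/(6\kappa^2)}\le\frac12.
$$
In the original units, schedule (1) therefore satisfies
$$
f(x_T)-f^*\le4\min\{\Delta,\mu\rho^2\}e^{-T/(3\kappa^2)}\le\min\{\Delta,\mu\rho^2\}e^{-T/(6\kappa^2)}.
$$
In the same range, $400\kappa^2\le e^{T/\kappa^2}$. Theorem 4.2 thus gives the matching lower bound $\min\{\Delta,\mu\rho^2\}e^{-(C+1)T/\kappa^2}$. ∎
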